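# Gate Tolls and the Approximability of Highway Pricing under Triangle and Monotonicity Inequalities

Claude

*Autonomous unpublished manuscript*

We study the Constrained Complete Toll Network Pricing Problem of Heilporn, Labbé, Marcotte, and Savard. An operator chooses one toll for each entry–exit pair of a highway, subject to Triangle and Monotonicity inequalities. We show that, in every instance, a fraction 1/9.3 of the optimal revenue can be earned by pricing the highway segments and charging each user only for the most expensive segment crossed. This leads to polynomial-time algorithms with ratio 5.5 when each commodity has one usable subpath, and ratio 10 when the usable subpaths of each commodity pairwise intersect. The first case has no approximation scheme unless NP has quasi-polynomial algorithms, although its additive counterpart has one. If a commodity may have two disjoint usable subpaths, approximation within any constant is NP-hard.

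**Keywords:** network pricing; highway problem; approximation algorithms; hardness of approximation

## 1. INTRODUCTION

In the Network Pricing Problem (NPP) of Labbé et al. [20], a leader sets tolls so as to maximize revenue, knowing that users will take cheapest paths. Heilporn et al. [18] examined the case in which the toll arcs form a highway. Their main model, the Constrained Complete Toll NPP, has a separate toll for every entry–exit pair. Triangle inequalities ensure that splitting a trip never lowers its price, and Monotonicity inequalities ensure the same for extending it. They proved that this model is strongly NP-hard and derived facets for one commodity. This leaves open how well it can be solved in polynomial time, and whether a full table of tolls is needed to earn a good share of the optimal revenue.

The case in which each commodity has a fixed entry and exit was studied by Fiat and Wingarten [15] as the *multi envy-free highway problem*. They proved weak NP-hardness, gave an approximation scheme for a variant with bounded capacities, and showed that the uncapacitated problem is polynomial if only monotonicity is required. For additive tolls and fixed trips, Grandoni and Rothvoß [16] found a polynomial-time approximation scheme. Chawla et al. [8] obtained constant ratios for buyers who choose among totally ordered items, or items ordered with bounded width. The subpaths of a highway form an order of unbounded width.

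With both families of inequalities, the best guarantees that we know of are logarithmic, even for fixed trips. They come from uniform prices [3, 15, 17] or from additive prices [9], and neither kind of toll can do better (see Section 2). For general bundles of items, Chawla et al. [9] proved that every family of pricings with short descriptions loses a logarithmic factor.

This article shows that highways escape this barrier, and identifies a condition under which good tolls can be computed. Call a subpath *usable* for a commodity if, at zero toll, it is cheaper than the toll free route. Let $m$ be the number of highway nodes, and let $\mathcal{QP}=\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. The results are as follows.

| Usable subpaths of each commodity | Positive result | Negative result |
|---|---|---|
| One | Polynomial-time ratio 5.5 (Proposition 8) | No approximation scheme unless $\mathcal{NP}\subseteq\mathcal{QP}$ (Corollary 2) |
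| Pairwise intersecting | Polynomial-time ratio 10 (Proposition 9) | As above |
| Arbitrary | Gate tolls within a factor 9.3 exist (Proposition 7) | No constant ratio unless $\mathcal P=\mathcal{NP}$, even with two subpaths (Proposition 3) |

Section 2 states the model and defines gate tolls. Section 3 contains the hardness results. Section 4 compares gate tolls with optimal tolls, and Section 5 gives the algorithms. Sections 4 and 5 do not depend on Section 3.

## 2. HIGHWAY PRICING WITH CONSTRAINED TOLLS

The highway has nodes $1,\dots,m$. There is a toll arc $a=(i,j)$ for every $i<j$, which we identify with the subpath from $i$ to $j$. The arcs $(i,i+1)$ are called *segments*. A toll vector $t\ge0$, with entries written $t_a$ or $t(i,j)$, is *feasible* if

$$t(i,l)\le t(i,j)+t(j,l)\qquad\forall\, i<j<l,\tag{1}$$

$$t_b\le t_a\qquad\forall\, b\subseteq a.\tag{2}$$

Commodity $k\in\mathcal K$ has demand $\eta^k>0$. Its toll free path costs $c^k_{od}$, and its path through $a$ has fixed cost $c^k_a$. The *margin* of $a$ is $M^k_a=\max\{0,c^k_{od}-c^k_a\}$, so that $a$ is usable when $M^k_a>0$. The commodity takes an option of maximum surplus, where $a$ has surplus $M^k_a-t_a$ and the toll free path has surplus $0$. As in [18], ties are resolved in favor of the leader. We write $R(t)$ for the revenue and OPT for its maximum over feasible $t$. Commodities with no usable arc are discarded.

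An instance is **single-trip** if each commodity $k$ has exactly one usable arc $a_k$. Its margin $M^k$ is then called the *budget*. Any list of trips, budgets, and demands arises from a network with zero-cost access arcs and $c^k_{od}=M^k$.

An instance is **overlapping** if any two usable subpaths of the same commodity share a node. Since they are intervals, they then all contain a common node $z_k$, which may depend on $k$. For example, this holds if all entries available to a commodity precede all exits available to it.

The positive results also apply to bidirectional highways. Triangle inequalities that involve a reversal of direction follow from Monotonicity, so the two carriageways are constrained independently. They can be laid end to end to form one highway, on which the definitions above are then read.

Given prices $w_e\ge0$ on the segments, the associated **gate tolls** are

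$$t_a=\max\{w_e: e\subseteq a\}.\tag{3}$$

They always satisfy (1) and (2).

The two usual simple tariffs lose a logarithmic factor (an unbounded gap for additive tolls already appears in [15]). Take $4^L$ segments. For each $h=0,\dots,L$, cut the highway into blocks of $4^h$ segments, and make each block a trip with budget $2^h$ and demand $2^h$. The feasible tolls $t(i,j)=\sqrt{j-i}$ earn $(L+1)4^L$. A uniform toll earns at most $2\cdot4^L$. The same bound holds for additive tolls, because a maximal served block of size $4^h$ has toll at most $2^h$, and each of its segments is paid for by a demand below $2^{h+1}$.

## 3. COMPLEXITY ANALYSIS

### 3.1. A Reduction to Single-Trip Instances

A *$d$-layout* of a graph consists of two partitions. The vertices are split into at most $d$ linearly ordered independent sets, called *tracks*. The edges are split into at most $d$ matchings, each of which joins two tracks and preserves their orders. This is a variant of the track layouts in [11]. We write $\alpha(H)$ for the independence number of $H$.

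**Proposition 1.** *Given a graph $H=(V,E)$ with a $d$-layout, one can construct in polynomial time a single-trip instance and an integer $C=O(d^3|V|)$ such that $\mathrm{OPT}=C+\alpha(H)$. All budgets and demands are positive integers of value $O(d)$.*

**Proof.** The highway nodes form consecutive *groups*. Track $\sigma$ gives two groups $L_\sigma,R_\sigma$, each an ordered copy of the track. They are placed in the order $L_1,R_1,L_2,R_2,\dots$. A matching $\mu$ between tracks $\sigma<\tau$ gives three groups $Z^1_\mu,Z^2_\mu,Z^3_\mu$, each an ordered copy of $\mu$. They are placed in this order between $R_\sigma$ and $L_{\sigma+1}$. Let $g(i)\le5d$ be the index of the group of node $i$. The *type* of $(i,j)$ is $(g(i),g(j))$.

The *short* arcs are $(L(v),R(v))$ for $v\in V$ and, for each edge $e=uv$ with $u$ in the earlier track, the four arcs of the path

$$R(u)\to Z^1(e)\to Z^2(e)\to Z^3(e)\to L(v).$$

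Two short arcs are *adjacent* if the head of one is the tail of the other. Their concatenation is then a *long* arc. The adjacency graph $H'$ is obtained from $H$ by inserting four vertices in every edge, so $\alpha(H')=\alpha(H)+2|E|$. We use two properties.

i. The short arcs of any one type form an order-preserving matching.

ii. A long type is not a short type, and it splits into two short types in only one way. Indeed, the graph formed by the short types on the groups has no cycle of length at most four.

For a short arc $a=(i,j)$, let $b_a=2(g(j)-g(i))+1$. Place two commodities on $a$, one with budget $b_a$ and demand $1$, the other with budget $b_a+1$ and demand $b_a-1$. On the long arc formed by $a$ and $a'$, place one commodity with budget $b_a+b_{a'}+1$ and demand $1$. Set

$$C'=\sum_{a\text{ short}}(b_a^2-1)+\sum_{aa'\in E(H')}(b_a+b_{a'}+1).$$

Let $t$ be feasible, and let $S$ be the set of short arcs with $t_a\le b_a$. A short arc earns at most $b_a^2$ if it is in $S$, and at most $b_a^2-1$ otherwise. By (1), a long arc with both halves in $S$ earns at most its budget minus one. Hence

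$$R(t)\le C'+|S|-|E(H'[S])|\le C'+\alpha(H').$$

Conversely, let $S$ be independent in $H'$. Define $t(i,j)=2(g(j)-g(i))+s(i,j)$, where

$$s(i,j)=\begin{cases}1&\text{if }(i,j)\text{ is contained in an arc of }S\text{ of the same type},\\3&\text{if }(i,j)\text{ contains a long arc of the same type},\\2&\text{otherwise.}\end{cases}$$

This is well defined by (ii). Inequalities (2) hold within a type because $s$ is monotone there. For nested arcs of different types, the first term grows by at least $2$, which offsets any change in $s$.

Inequality (1) can fail only if $s(i,l)=3$ and $s(i,j)=s(j,l)=1$. In that case $(i,l)$ contains a long arc of its own type, with halves $(i_0,j_0)$ and $(j_0,l_0)$. Moreover, $S$ contains arcs $(i_1,j_1)\supseteq(i,j)$ and $(j_2,l_2)\supseteq(j,l)$ of the types of $(i,j)$ and $(j,l)$. By (ii), $g(j)=g(j_0)$. Since $i_1\le i_0$ and $l_2\ge l_0$, property (i) gives $j_1\le j_0\le j_2$. But $j_2\le j\le j_1$, so these nodes coincide. Both halves then belong to $S$, a contradiction.

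Thus $t$ is feasible. By (i), a short arc has toll $b_a$ if it is in $S$ and $b_a+1$ otherwise. Each long arc has toll equal to its budget. The revenue is $C'+|S|$, and the result holds with $C=C'+2|E|$. ■

Every graph has a layout with $d\le|V|+|E|$, which gives the following.

**Corollary 1.** *The single-trip problem is strongly $\mathcal{NP}$-hard.*

### 3.2. Excluding an Approximation Scheme

Proposition 1 preserves a constant gap when $d$ is constant. To produce hard graphs with such layouts, we use five published results. The notation of this subsection is local.

**(T1)** [1, 13] Consider 3-CNF formulas with three distinct variables per clause and five occurrences per variable. For some $\varepsilon_0>0$, it is $\mathcal{NP}$-hard to distinguish satisfiable formulas from *far* ones, in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

**(T2)** [19, 22] If a two-prover game has value at most $1-\delta$ and answers of at most $K$ bits, its $J$-fold parallel repetition has value at most $\exp(-\Omega(\delta^3J/K))$.

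**(T3)** [5] If $f:\mathbb F_2^n\to\mathbb F_2$ violates $f(z)+f(z')=f(z+z')$ with probability at most $\varepsilon$, then $f$ differs from some linear function on at most a fraction $\varepsilon$ of the points.

**(T4)** [6] Every permutation of $\mathbb F_2^\nu$ can be routed in $2\nu-1$ stages. At stage $j$, some pairs $\{x,x+g_j\}$ exchange their contents, where $g_j$ depends only on $j$. The exchanges can be found in time polynomial in $2^\nu$.

**(T5)** [7] There are constants $d_0$ and $c_0>0$ with the following property. For every $n$, one can construct in polynomial time $d_0$ strictly increasing partial maps $f$ of $\{1,\dots,n\}$ to itself such that at least $c_0|X|$ of the edges $\{i,f(i)\}$ leave each set $X$ with $|X|\le n/2$. (Small $n$ are covered by the map $i\mapsto i+1$.)

The proof below uses several standard ideas: routing as in [10], the quadratic code of [1], expander replacement [21], and the conflict graph of [14]. That replacement is compatible with monotone maps was observed in [12]. Our concern is to keep all queries translation invariant, and then to pass to a cyclic group, where translations are piecewise increasing.

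**Proposition 2.** *There are constants $d$ and $\varepsilon>0$ with the following property. From a formula as in (T1), one can construct in quasi-polynomial time a graph $H$, a $d$-layout of $H$, and an integer $\alpha_0$ such that $\alpha(H)=\alpha_0$ if the formula is satisfiable, and $\alpha(H)\le\alpha_0-\varepsilon|V(H)|$ if it is far.*

**Proof.** *Step 1: a translation invariant game.* Let the formula have $n$ clauses, and choose $\nu$ with $n\le2^\nu<2n$. Index the variables, and separately the clauses, by points of $\Gamma=\mathbb F_2^\nu$. Split the variable–clause incidence graph into five matchings and extend each to a permutation of $\Gamma$. Route the truth values along these permutations by (T4).

A *record* $\ell(x)$ at $x\in\Gamma$ contains:

- a truth value;
- for each permutation and stage, the bit held at $x$ and a copy of the bit held by its partner;
- a description of the exchanges at $x$ and of clause $x$, if there is one;
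- the wire values of one fixed Boolean circuit.

The circuit checks that the five initial bits equal the truth value, that each stage is executed correctly from the stored bits and copies, and that the final bits satisfy the clause. Records have $K=\mathrm{poly}(\nu)$ bits.

A record is *valid* if its description and wire values are correct and the circuit accepts. This is a system

$$Q(\ell(x))=b(x),$$

where $Q$ is a list of polynomials of degree at most two, without constant terms, that does not depend on $x$. A valid record exists at every $x$, since one can route any assignment that satisfies clause $x$. Correctness of the copies reads $\ell_i(x)=\ell_j(x+g)$, for all $x$ and all triples $(i,j,g)$ in a list $\Lambda$ of size $\mathrm{poly}(\nu)$. Add all triples $(i,i,0)$ to $\Lambda$.

In the game, the referee draws $x$ and $(i,j,g)\in\Lambda$ uniformly, and sends $x$ to one prover and $x+g$ to the other. They win if their answers $\ell,\ell'$ are valid and $\ell_i=\ell'_j$. A satisfiable formula gives value $1$.

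Suppose that the formula is far. We may assume that both provers always give valid records. The truth values of the first prover violate at least $\varepsilon_0n$ clauses. Each such clause has a wrong copy on one of its incoming routes, and each copy serves at most one route. A wrong copy $(x,i,j,g)$ causes a loss on the draw $(x,(i,j,g))$ or on the draw $(x+g,(j,j,0))$. The value is therefore at most $1-\varepsilon_0/(2|\Lambda|^2)$.

By (T2), $J=\mathrm{poly}(\nu)$ repetitions reduce this value to at most $1/2$. The repeated game draws $X\in\Gamma^J$ and $\lambda\in\Lambda^J$, and asks $X$ and $X+g_\lambda$. We again write validity as $Q(\ell)=b(X)$. Consistency has the form $A_\lambda\ell=A'_\lambda\ell'$, with linear maps $A_\lambda,A'_\lambda$.

*Step 2: a test with constant alphabet.* Consider tables $T_1(X,y),T_2(X,y)\in\mathbb F_2$, where $y$ ranges over the $JK\times JK$ binary matrices. Put

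$$\Delta_zT_p(X)=T_p(X,y+z)+T_p(X,y).$$

Draw $(X,y)$ uniformly. Draw also a uniform *pattern* $s$, consisting of $\lambda$, matrices $z,z'$, and vectors $u,u',c,c'$. Let $Q_c$ be a matrix with $\langle Q_c,\ell\ell^{\mathsf T}\rangle=\langle c,Q(\ell)\rangle$ for all $\ell$. The test checks (a)–(c) for both tables at $X$, and also (d):

- (a) $\Delta_z+\Delta_{z'}=\Delta_{z+z'}$;
- (b) $\Delta_{uu'^{\mathsf T}}=\Delta_{\operatorname{diag}u}\cdot\Delta_{\operatorname{diag}u'}$;
- (c) $\Delta_{Q_c}=\langle c,b(X)\rangle$;
- (d) $\Delta_{\operatorname{diag}(A_\lambda^{\mathsf T}c')}T_1(X)=\Delta_{\operatorname{diag}({A'_\lambda}^{\mathsf T}c')}T_2(X+g_\lambda)$.

For a satisfiable formula, the tables $T_p(X,y)=\langle y,\ell(X)\ell(X)^{\mathsf T}\rangle$ always pass.

For a far formula, let $\zeta$ be the rejection probability of given tables. Call $X$ *good* if, conditionally on $X$, checks (a)–(c) reject with probability at most $1/100$. At most a fraction $100\zeta$ of the $X$ are not good.

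For good $X$, apply (T3) with a suitable fixed $y$. It shows that $T_p(X,\cdot)$ is $1/100$-close to an affine function, with linear part $\langle\cdot,M\rangle$ say. For each fixed $z$, we then have $\Delta_z=\langle z,M\rangle$ except with probability $2/100$. Let $\ell$ be the diagonal of $M$. If $M\ne\ell\ell^{\mathsf T}$, then (b) fails with probability at least $1/4-6/100$. If $M=\ell\ell^{\mathsf T}$ but $\ell$ is invalid, then (c) fails with probability at least $1/2-2/100$. Both cases are excluded, so $\ell$ is a valid answer for prover $p$.

If $X$ and $X+g_\lambda$ are good and these answers are inconsistent, then (d) fails with probability at least $1/2-4/100>1/3$. The provers thus lose with probability at most $200\zeta+3\zeta$. Hence $\zeta\ge\varepsilon_1:=1/406$.

View $(T_1,T_2)$ as one table $T:\mathbb F_2^r\to\Sigma$, where $r=\mathrm{poly}(\nu)$ and $\Sigma=\mathbb F_2^2$. At the base point $x\in\mathbb F_2^r$, the test applies a predicate $P_{s,x}$ to $q=11$ entries $T(x\oplus h_i(s))$. The shifts $h_i(s)$ do not depend on $x$.

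*Step 3: passage to a cyclic group.* Let $W=\lceil10qr/\varepsilon_1\rceil$ and $N=(2W^2)^r$. For $v\in\mathbb Z^r$, put $[v]=\sum_jv_j(2W^2)^{j-1}\bmod N$. Each $\omega\in\mathbb Z_N$ is uniquely of the form $[x+2a]$, with $x\in\{0,1\}^r$ and $a\in\{0,\dots,W^2-1\}^r$.

To test a table $T':\mathbb Z_N\to\Sigma$, draw $\omega=[x+2a]$, $s$, and $u\in\{0,\dots,W-1\}^r$ uniformly. Accept at once if some $a_j\ge W^2-W$, which has probability at most $r/W$. Otherwise, require that $T'(\omega)=T'(\omega+2[u])$ and that the entries $T'(\omega+[h_i(s)])$ satisfy $P_{s,x}$. No carry occurs in these additions. So if $T$ always passes the old test, then $T'([x+2a])=T(x)$ always passes the new one.

For a far formula, let $T'$ be rejected with probability $\zeta$. Let $\mathcal E(x,a,u)$ be the event $T'([x+2a])\ne T'([x+2a+2u])$. It has probability at most $\zeta+r/W$. Define $T_a(x)=T'([x+2a])$.

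Fix a query $i$ and write $x+h_i(s)=x'+2\kappa$ over the integers, where $x'=x\oplus h_i(s)$ and $\kappa\in\{0,1\}^r$. The old test on $T_a$ reads $T'([x'+2a])$, whereas the new test reads $T'([x'+2a+2\kappa])$. Both equal $T'([x'+2a+2\kappa+2u])$, unless $\mathcal E(x',a,u+\kappa)$ or $\mathcal E(x',a+\kappa,u)$ occurs.

Given $(s,x)$, adding $\kappa$ changes the law of $u$, or that of $a$, by at most $r/W$ in total variation. As $x'$ is uniform, the two readings differ with probability at most $2\zeta+4r/W$. Every $T_a$ fails the old test with probability at least $\varepsilon_1$, so

$$\varepsilon_1\le\zeta+r/W+q(2\zeta+4r/W)\le(2q+1)\zeta+\varepsilon_1/2.$$

Thus $\zeta\ge\varepsilon_2:=\varepsilon_1/(4q+2)$.

From now on, $s\in\mathcal S$ denotes a pattern of the new test, including $u$. Test $(s,\omega)$ reads $q'=13$ entries $T'(\omega+g_i(s))$. Both $N$ and $|\mathcal S|$ are at most $2^{\mathrm{poly}(\nu)}$.

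*Step 4: the graph.* Order $\mathcal S$ arbitrarily and take the maps $f$ of (T5) on it. For each $(s,\omega)$ create two cliques. The *value clique* has a vertex for each $\sigma\in\Sigma$. The *test clique* has a vertex for each tuple in $\Sigma^{q'}$ that test $(s,\omega)$ accepts. Add the following edges:

- vertex $\sigma$ at $(s,\omega)$ is joined to each $\sigma'\ne\sigma$ at $(f(s),\omega)$, for every $f$ defined at $s$;
- vertex $(\sigma_1,\dots,\sigma_{q'})$ at $(s,\omega)$ is joined to each $\sigma\ne\sigma_i$ at $(s,\omega+g_i(s))$, for every $i$.

Form one track for each symbol and one for each tuple, ordered lexicographically by $(s,\omega)$. Tracks are independent sets. The map $(s,\omega)\mapsto(f(s),\omega)$ is increasing. The map $(s,\omega)\mapsto(s,\omega+g_i(s))$ splits into two increasing partial maps, according to whether the sum wraps around modulo $N$. After removing duplicate edges, we obtain a $d$-layout with $d$ an absolute constant.

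Put $\alpha_0=2|\mathcal S|N$. A table that always passes gives an independent set that meets all $\alpha_0$ cliques.

For a far formula, take an independent set that misses $\mu$ cliques. Give each value clique its selected symbol, or an arbitrary symbol if it is missed. Let $T'(\omega)$ be a most frequent symbol among the value cliques $(s,\omega)$, $s\in\mathcal S$. If the cliques $(s,\omega)$ and $(f(s),\omega)$ have different symbols, one of them is missed. There are therefore at most $2d_0\mu$ such pairs. For each $\omega$, apply (T5) to the class of each symbol other than $T'(\omega)$. It follows that at most $4d_0\mu/c_0$ value cliques disagree with $T'$.

If test $(s,\omega)$ rejects $T'$, then its test clique is missed, or some value clique $(s,\omega+g_i(s))$ is missed or disagrees with $T'$. Each value clique occurs in this way for at most $q'$ tests. Hence

$$\varepsilon_2|\mathcal S|N\le\mu+q'(1+4d_0/c_0)\mu.$$

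Since $|V(H)|=O(|\mathcal S|N)$, the result follows. ■

Combining Propositions 1 and 2 gives the following.

**Corollary 2.** *There is $\varepsilon>0$ such that, unless $\mathcal{NP}\subseteq\mathcal{QP}$, the single-trip problem has no $(1+\varepsilon)$-approximation algorithm running in quasi-polynomial time. This holds even if budgets and demands are integers bounded by an absolute constant.*

### 3.3. Two Usable Arcs

Without (1) and (2), instances with two usable arcs per commodity have a simple 4-approximation, by an argument of Balcan and Blum [2]. Close each arc with probability $1/2$, and price each open arc for the commodities that have no other open usable arc. Under (2), closing an arc also closes every arc that contains it. The next proof exploits this.

**Proposition 3.** *For instances in which each commodity has exactly two usable arcs, approximation within any constant is $\mathcal{NP}$-hard. Moreover, for some $\gamma>0$, there is no polynomial-time $(\log m)^\gamma$-approximation for these instances unless $\mathcal{NP}\subseteq\mathcal{QP}$.*

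**Proof.** Repeat the clause–variable game of a formula from (T1) $\ell$ times. This gives a bipartite graph $(U,V,E)$, with degrees $3^\ell$ in $U$ and $5^\ell$ in $V$. It has label sets $A$ and $B$, with $|A|=7^\ell$ and $L:=|B|=2^\ell$, and maps $\pi_{uv}:A\to B$. A labeling satisfies $uv$ if $\pi_{uv}(a_u)=b_v$. For a satisfiable formula, all edges can be satisfied. For a far formula, at most a fraction $\delta=2^{-\Omega(\ell)}$ can be, by (T2).

Color $U$ greedily with $15^\ell$ colors, so that vertices with a common neighbor have different colors.

*The highway.* A region of level $0$ consists of two segments, the second of which is a *probe*. A region of level $h\ge1$ is a concatenation of $2|U||V|L$ regions of level $h-1$, its children. Its left half is divided into equal subpaths $J_u$, $u\in U$. Its right half is divided into equal subpaths $J_{v,b}$, $v\in V$, $b\in B$. The highway is one region of level $L$. Let $n_0$ be its number of probes.

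*The commodities.* Number the triples (level in $\{1,\dots,L\}$, color, label in $A$) lexicographically, and give the $i$th triple the budget $(L|A|)^i$. Write $\beta(h,u,a)$ for the budget of the triple formed by $h$, the color of $u$, and $a$.

Create a commodity for every region of level $h\ge1$, edge $uv$, label $a$, and probe $e$ in the subpath $J_{v,\pi_{uv}(a)}$ of that region. Its usable arcs are $J_u$ and $e$, both with margin $\beta=\beta(h,u,a)$. Its demand is $\omega/\beta$, where $\omega=2L/(5^\ell n_0)$. For each pair $(h,a)$ there are exactly $1/\omega$ commodities.

These margins come from a network. Write $J_u=(i,j)$ and $e=(i',j')$, so that $j<i'$. Give the highway zero fixed costs. Use access costs $\beta$ and $0$ to $i$ and $i'$, egress costs $0$ and $\beta$ from $j$ and $j'$, and $c_{od}=2\beta$. The arc $(i,j')$ then has margin $0$.

*Satisfiable formulas.* Take a labeling that satisfies all edges. In every region of level $h\ge1$, assign the price $\beta(h,u,a_u)$ to the last segment of each $J_u$. Assign the largest budget of level $h$ to all probes of each $J_{v,b_v}$. Use gate tolls, each segment taking the largest price assigned to it, or $0$ if there is none.

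A fraction $(1-\frac1{2L})^{L-h}\ge\frac12$ of the regions of level $h$ lie in no $J_{v,b_v}$ of a higher level. In such a region, only the last segment can carry a price of a higher level. Hence $J_u$ has toll exactly $\beta(h,u,a_u)$, and the probes of $J_{v,b_v}$ cost at least as much. The commodities with $a=a_u$ pay their full budgets. Summing over $h$ gives $\mathrm{OPT}\ge L/2$.

*Far formulas.* Fix feasible tolls. The *class* of an arc is the first triple whose budget is at least its toll, and its *level* is the level of that triple. An arc whose toll exceeds all budgets has level $L+1$. A commodity is *matched* if it takes a usable arc whose class is the commodity's own triple.

An unmatched commodity pays at most a fraction $1/(L|A|)$ of its budget. Together, these commodities contribute at most $1$.

A probe is taken by at most one matched commodity. Indeed, its class determines $h$, $a$, and the color of $u$. Its position then determines the region and $v$, and hence $u$. These commodities contribute at most $\omega n_0\le1$.

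It remains to bound the matched commodities that take an arc $J_u$. In a region $\mathcal R$ of level $h$, call $u$ *active* if $J_u$ has level $h$, and let $a_u$ be the label of its class. Define:

- $x_{\mathcal R}$, the fraction of the $u$ that are active;
- $y_{\mathcal R}$, the fraction of the probes of $\mathcal R$ that have level at least $h$;
- $g(v,b)$, the corresponding fraction within $J_{v,b}$.

A commodity takes $J_u$ only if its probe costs at least as much. The remaining revenue is therefore at most $\sum_h\mathbb E_h[\mathrm{val}_{\mathcal R}]$, where $\mathbb E_h$ averages over the regions of level $h$ and

$$\mathrm{val}_{\mathcal R}=\frac1{|E|}\sum_{uv\in E:\ u\text{ active}}g(v,\pi_{uv}(a_u))\le x_{\mathcal R}.$$

The average over $v$ of $\sum_bg(v,b)$ is at most $2Ly_{\mathcal R}$. For any $\tau>0$, this sum exceeds $\tau$ for at most a fraction $2Ly_{\mathcal R}/\tau$ of the $v$. Label each other $v$ at random, choosing $b$ with probability at least $g(v,b)/\tau$. No labeling satisfies more than a fraction $\delta$ of the edges, so $\mathrm{val}_{\mathcal R}\le\tau\delta+2Ly_{\mathcal R}/\tau$. Optimizing $\tau$ gives $\mathrm{val}_{\mathcal R}^2\le8\delta Ly_{\mathcal R}$, and therefore

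$$\mathrm{val}_{\mathcal R}^3\le8\delta L\,x_{\mathcal R}y_{\mathcal R}.\tag{4}$$

For a probe $e$ of level $j$, let $\sigma(e)$ be the sum of $x_{\mathcal R}$ over the regions of levels $1,\dots,j-1$ that contain it. Fix $j$ and descend at random from the whole highway. At levels $h\ge j$, move to a uniform child. At levels $h<j$, move to a uniform child outside the active subpaths $J_u$.

By (2), a probe of level $j$ lies in none of the excluded subpaths. It is thus reached with probability

$$n_0^{-1}\prod(1-x_{\mathcal R}/2)^{-1}\ge n_0^{-1}\exp(\sigma(e)/2),$$

where the product runs over the regions counted in $\sigma(e)$. For each $j$, these probabilities sum to at most $1$. So the average of $\exp(\sigma(e)/2)$ over all probes is at most $L+1$. By Jensen's inequality,

$$\sum_h\mathbb E_h[x_{\mathcal R}y_{\mathcal R}]\le1+\frac1{n_0}\sum_e\sigma(e)\le1+2\ln(L+1).\tag{5}$$

By (4), (5), and Hölder's inequality,

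$$\mathrm{OPT}\le2+2L\bigl(\delta(1+2\ln(L+1))\bigr)^{1/3}.$$

For large $\ell$, the ratio between the two cases is $2^{\Omega(\ell)}$. For a formula of size $n$, the instance has $n^{O(\ell L)}$ nodes and commodities, and its budgets have $2^{O(\ell)}$ bits. A large constant $\ell$ proves the first claim. For the second, take $\ell=\lceil\log_2\log_2n\rceil$. The reduction is then quasi-polynomial, and $\log m=O(L^3)$. ■

## 4. GATE TOLLS

We now convert arbitrary feasible tolls into gate tolls. The method is that of random partitions at geometrically spaced scales, familiar from metric embeddings [4]. In general metrics such partitions lose a logarithmic factor. On a highway, (1) and (2) together remove this loss.

**Proposition 4.** *For every feasible $t$ and every $D>0$, there is a random set $X$ of segments such that:*

i. *every arc $a$ with $t_a>D$ contains a segment of $X$;*

ii. *every arc $a$ contains a segment of $X$ with probability at most $4t_a/D$.*

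**Proof.** Put $t(i,i)=0$ and extend $t$ to real numbers $1\le x\le y\le m$ by

$$t(x,y)=\int_0^1t(\lfloor x+\xi\rfloor,\lfloor y+\xi\rfloor)\,d\xi.$$

The extension is Lipschitz continuous, vanishes when $x=y$, and satisfies (1) and (2).

Let $\theta=D/2$ and $x_0=1$. As long as possible, let $x_{s+1}$ be the least $y$ with $t(x_s,y)=\theta$. This divides $[1,m]$ into finitely many *stretches*. The *full* stretches $[x_s,x_{s+1}]$ have toll $\theta$, and the last stretch has a smaller toll.

Draw $U$ uniformly in $(0,\theta)$. In the stretch starting at $x_s$, mark the least $y$ with $t(x_s,y)=U$, if there is one. Every full stretch has a mark in its interior. Put $(i,i+1)$ in $X$ when the interval $(i,i+1]$ contains a mark.

An arc with no segment in $X$ contains no full stretch. It is therefore covered by at most two consecutive stretches, and its toll is at most $2\theta$. This proves (i).

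For (ii), we may assume that $a=(i,j)$ has $t_a<\theta$. Then $a$ contains no full stretch, so $(i,j]$ splits into at most two intervals $(y,y']$, each inside one stretch. If that stretch starts at $x_s$, the interval contains a mark exactly when

$$t(x_s,y)<U\le t(x_s,y').$$

By (1) and (2), this has probability at most $t(y,y')/\theta\le t_a/\theta$. The total is at most $2t_a/\theta=4t_a/D$. ■

Fix $\rho>5$, draw $\sigma$ uniformly in $[0,1)$, and let $D_r=\rho^{r+\sigma}$ for $r\in\mathbb Z$. For each $r$, draw $X_r$ as in Proposition 4 with $D=D_r$, taking $X_r=\emptyset$ when $D_r\ge t(1,m)$.

The *level* $\lambda(e)$ of a segment is the largest $r$ with $e\in X_r$, or $-\infty$ if there is none. The level $\lambda(a)$ of an arc is the largest level of its segments. By part (i),

$$\lambda(b)<r\quad\Longrightarrow\quad t_b\le D_r.\tag{6}$$

For an arc with $t_a>0$, let $r(a)$ be the largest $r$ with $D_r<t_a$, and let $x=D_{r(a)}/t_a$. The variable $x$ has density $1/(x\ln\rho)$ on $[1/\rho,1)$. By (6), $\lambda(a)\ge r(a)$. Part (ii) and a union bound give

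$$\Pr[\lambda(a)=r(a)\mid\sigma]\ \ge\ 1-\sum_{r>r(a)}\frac{4t_a}{D_r}\ =\ 1-\frac4{(\rho-1)x}.\tag{7}$$

**Proposition 5.** *Every single-trip instance has gate tolls that earn at least $\mathrm{OPT}/5.5$.*

**Proof.** Apply the construction to optimal tolls $t$, with $\rho=65$. Set $w_e=D_{\lambda(e)}$, where $D_{-\infty}=0$. Consider a commodity that pays $t_a>0$ under $t$. If $\lambda(a)=r(a)$, its new toll is $xt_a$, which is within its budget. By (7), its expected payment is at least

$$\frac{t_a}{\ln65}\int_{1/16}^1\Bigl(1-\frac1{16x}\Bigr)dx=\frac{15-\ln16}{16\ln65}\,t_a>0.183\,t_a.$$

Summing over the commodities proves the result. ■

In general, a commodity may switch to a cheaper arc when the tolls change. We handle this by measuring how much margin it gains from each additional level. Related uses of random scaling and separated price scales appear in [8, 9].

From now on $\rho=1025$. A *scheme* consists of a number $p>0$ and a level $\lambda(e)\in\mathbb Z\cup\{-\infty\}$ for each segment. Its gate prices are $w_e=p_{\lambda(e)}$, where $p_r=p\rho^r$ and $p_{-\infty}=0$. Define

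$$V^k_r=\max\bigl(\{0\}\cup\{M^k_a:\lambda(a)<r\}\bigr),$$

$$\Phi=\sum_{k\in\mathcal K}\eta^k\sum_{r\in\mathbb Z}p_r\,\mathbf 1\bigl[V^k_{r+1}-V^k_r\ge p_r\bigr].\tag{8}$$

**Proposition 6.** *The gate tolls of any scheme earn at least $(1-1/\rho)\Phi$.*

**Proof.** Suppose that $V^k_{r+1}-V^k_r\ge p_r$. An arc attaining $V^k_{r+1}$ has level $r$ and surplus at least $V^k_r$. The toll free path and all arcs of lower level have surplus at most $V^k_r$. By the tie rule, commodity $k$ pays at least $p_r$. Apply this to the largest such $r$, if there is one. The inner sum in (8) is at most $\sum_{s\le r}p_s=p_r/(1-1/\rho)$. ■

**Proposition 7.** *Every instance has a scheme with $\Phi\ge0.1086\,\mathrm{OPT}$. In particular, every instance has gate tolls that earn at least $\mathrm{OPT}/9.3$.*

**Proof.** Apply the random construction to optimal tolls $t$, and let $p_r=7D_r$. Suppose that commodity $k$ takes an arc $a$ with $t_a>0$ under $t$. Put $r=r(a)$, and assume that $\lambda(a)=r$ and $x\le1/8$.

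Then $V^k_{r+1}\ge M^k_a$. If $\lambda(b)<r$, the optimality of $a$ under $t$, together with (6), gives

$$M^k_b\le M^k_a-t_a+t_b\le M^k_a-t_a+D_r.$$

The right-hand side is nonnegative, so it also bounds $V^k_r$. Hence

$$V^k_{r+1}-V^k_r\ge t_a-D_r\ge7D_r=p_r,$$

and the inner sum in (8) is at least $7xt_a$. By (7), its expectation is at least

$$\frac{7t_a}{\ln1025}\int_{1/256}^{1/8}\Bigl(1-\frac1{256x}\Bigr)dx=\frac{7(31-\ln32)}{256\ln1025}\,t_a>0.1086\,t_a.$$

Summing over the commodities gives the first claim. The second follows from Proposition 6. ■

## 5. APPROXIMATION ALGORITHMS

The constructions of Section 4 start from optimal tolls. By Proposition 3, they cannot be made efficient for all instances unless $\mathcal P=\mathcal{NP}$. For single-trip and overlapping instances, good gate tolls can be found directly.

### 5.1. Single-Trip Instances

**Proposition 8.** *For single-trip instances, optimal gate tolls can be computed in polynomial time. They form a 5.5-approximate solution of the Constrained Complete Toll NPP.*

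**Proof.** Let $P$ be the set of budgets. Round each gate price up to the next element of $P$, or down to $\max P$ if it is larger. Every served commodity remains served and pays at least as much. So we may restrict the prices to $P$.

Let $G(i,j,p)$ be the largest revenue from the trips contained in $[i,j]$, when all prices in $[i,j]$ are at most $p\in P$. Then $G(i,i,p)=0$. Splitting at a most expensive segment $(l,l+1)$, of price $q$, gives

$$G(i,j,p)=\max_{\substack{i\le l<j\\q\in P,\ q\le p}}\Bigl\{G(i,l,q)+G(l+1,j,q)+q\sum_{\substack{k:\ M^k\ge q\\(l,l+1)\subseteq a_k\subseteq(i,j)}}\eta^k\Bigr\}.\tag{9}$$

There are $O(m^2|\mathcal K|)$ states, and the optimal gate revenue is $G(1,m,\max P)$. The ratio follows from Proposition 5. ■

### 5.2. Overlapping Instances

**Proposition 9.** *For overlapping instances, gate tolls that earn at least $\mathrm{OPT}/10$ can be computed in polynomial time.*

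**Proof.** We first discretize the scheme of Proposition 7. After shifting the levels, $p\in[1,\rho)$. Round $p$ down to a power of $21/20$. No indicator in (8) decreases, so $\Phi$ keeps at least $20/21$ of its value. Only a constant number of values of $p$ remain, and the algorithm tries each of them.

Let $\underline R=\max_{k,a}\eta^kM^k_a$. A uniform toll shows that $\underline R\le\mathrm{OPT}$. Let $r_0$ be the least $r$ with $p_r\ge\underline R/(1000\sum_k\eta^k)$, and let $r_1$ be the least $r$ with $p_r>\max_{k,a}M^k_a$. The difference $r_1-r_0$ is polynomial in the input length.

The terms of (8) with $r\ge r_1$ vanish, and those with $r<r_0$ sum to at most $0.0011\,\mathrm{OPT}$. Replace the levels below $r_0$ by $-\infty$ and those above $r_1$ by $r_1$. This leaves $V^k_r$ unchanged for $r_0\le r\le r_1$. The resulting scheme satisfies

$$\Phi\ge\bigl(\tfrac{20}{21}\cdot0.1086-0.0011\bigr)\mathrm{OPT}\ge0.102\,\mathrm{OPT}.$$

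We now maximize $\Phi$ exactly over such schemes. The *$r$-blocks* are the node intervals obtained by deleting all segments of level at least $r$. Choosing the levels amounts to choosing nested partitions into $r$-blocks for $r_0\le r\le r_1+1$, where the last partition is the whole highway.

For a node interval $B$, let $V^k(B)$ be the largest margin of an arc contained in $B$, or $0$ if there is none. Every usable arc of $k$ contains $z_k$. Hence $V^k_r=V^k(B)$, where $B$ is the $r$-block containing $z_k$.

Let $F_r(B)$ be the largest total of the terms of (8) with index below $r$ and with $z_k\in B$, given that $B$ is an $r$-block. Then $F_{r_0}=0$ and

$$F_{r+1}(B)=\max_{B_1,\dots,B_s}\ \sum_{i=1}^s\Bigl(F_r(B_i)+p_r\sum_{k:\,z_k\in B_i}\eta^k\,\mathbf 1\bigl[V^k(B)-V^k(B_i)\ge p_r\bigr]\Bigr),\tag{10}$$

where the maximum runs over the partitions of $B$ into consecutive node intervals. For fixed $r$ and $B$, this is a longest path problem in an acyclic graph with at most $m+1$ nodes. Thus $F_{r_1+1}([1,m])$, and a scheme attaining it, can be computed in polynomial time.

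By Proposition 6, the best scheme found earns at least $(1-1/1025)\cdot0.102\,\mathrm{OPT}\ge\mathrm{OPT}/10$. ■

## 6. CONCLUSION

Under Triangle and Monotonicity inequalities, $m-1$ gate prices always recover a constant share of the revenue of a full toll table, whereas uniform and additive tolls may not. Such prices can be computed in polynomial time when the usable subpaths of each commodity pairwise intersect. Two disjoint usable subpaths already make every constant ratio NP-hard to achieve. For fixed trips, the Triangle inequalities turn a polynomial problem into one with no approximation scheme, unless $\mathcal{NP}\subseteq\mathcal{QP}$.

The constants 5.5, 9.3, and 10 are not claimed to be tight. The reduction behind Corollary 2 takes quasi-polynomial time, and we have not established that result under the weaker assumption $\mathcal P\ne\mathcal{NP}$.
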